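# The User Is the Sample: A Short Proof of the Generalization Bound for Diversity-Promoting Collaborative Metric Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

Diversity-Promoting Collaborative Metric Learning (DPCML) gives each user several embeddings and scores an item by its distance to the nearest one. The main theorem of Bao et al. (NeurIPS 2022) states that, for every bounded embedding, with high probability, the empirical and population risks differ by at most $\sqrt{2d\log(3r\tilde N)/\tilde N}$. We prove this from one elementary observation about the loss and one application of Hoeffding's inequality, with the same constants and a smaller failure probability. The original appendix also asserts that the bound holds for all embeddings simultaneously. We recover that assertion for every class satisfying the covering estimate used there. For the class of all embedding tables, we show by counterexample that it is false, and we give a corrected bound.

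## 1 Introduction

Collaborative Metric Learning (CML) [1] places users and items in a common Euclidean space and recommends nearby items. To serve users with several interests, Bao et al. [2] introduced DPCML, in which each user has $C$ vectors and a regularizer controls their spread. Their main theoretical result, [2, Thm. 1], bounds the generalization error by a quantity that does not involve $C$.

Its proof takes several pages. Because loss terms that share an item are dependent, it checks a bounded difference condition in three cases: replacing a user, a positive item, or a negative item. A separate min–max calculation gives Lipschitz continuity. McDiarmid's inequality and a covering argument then finish the proof. We know of no shorter proof in the literature (see Appendix A). This raises a first question:

> *How much of this machinery does the bound need?*

**Contributions.** We show that it needs very little. The objective is an average of one bounded term per user, and these terms are independent whatever happens inside each user's record. Moreover, the effective sample size $\tilde N$ of [2] is smaller than what the number of users already provides. Hoeffding's inequality therefore proves the theorem (Thm. 1(a)). There is no case analysis, no McDiarmid inequality and no covering.

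The theorem is stated in the order "for all $\boldsymbol g$, with high probability". The appendix of [2] goes further and places a supremum over $\boldsymbol g$ inside the probability. This leads to a second question:

> *Does the same bound hold for all embeddings at once?*

It does on any class that satisfies the covering estimate used in [2], and our proof needs only a union bound to show this (Thm. 1(b)). However, that estimate accounts for two embedding vectors, while a model has vectors for every user and item. Over all models, the simultaneous assertion is false (Prop. 1). This is the one part of the original argument that we do not recover, and Corol. 1 replaces it.

## 2 Methodology

### 2.1 Preliminary

Let $\mathcal P$ be a finite pool of users and $\mathcal I$ a finite set of items, and let $C\ge2$. A *model* $\boldsymbol g$ consists of vectors $\boldsymbol g_u^1,\dots,\boldsymbol g_u^C\in\mathbb R^d$ for each $u\in\mathcal P$ and a vector $\boldsymbol g_v\in\mathbb R^d$ for each $v\in\mathcal I$. It has $K=C|\mathcal P|+|\mathcal I|$ vectors in all. We write $\|\boldsymbol g\|_\infty$ for the largest of their Euclidean norms, and $[x]_+=\max(0,x)$.

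The sample $\mathcal D$ consists of $m$ records, where $m$ is the $|\mathcal U|$ of [2]. Record $i$ contains a user $u_i$, positive items $v_{ij}^+$ for $j\le n_i^+$, and negative items $v_{ik}^-$ for $k\le n_i^-$. The sizes $n_i^\pm\ge1$ are given.

### 2.2 The DPCML Objective as an Average over Users

Fix $\lambda>0$, $\eta\ge0$ and $\delta_1\le\delta_2$. The score, diversity and diversity penalty of [2] are

$$
s(u,v)=\min_{c}\|\boldsymbol g_u^c-\boldsymbol g_v\|^2,\qquad
\delta_{\boldsymbol g,u}=\frac1{2C(C-1)}\sum_{c\ne c'}\|\boldsymbol g_u^c-\boldsymbol g_u^{c'}\|^2,
$$

$$
\psi_{\boldsymbol g}(u)=[\delta_1-\delta_{\boldsymbol g,u}]_++[\delta_{\boldsymbol g,u}-\delta_2]_+=\operatorname{dist}\big(\delta_{\boldsymbol g,u},[\delta_1,\delta_2]\big).
$$

We merge the hinge loss and the penalty into a single loss,

$$
\varphi_{\boldsymbol g}(u,v,w)=[\lambda+s(u,v)-s(u,w)]_++\eta\,\psi_{\boldsymbol g}(u).
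$$

The regularized objective of [2] is then exactly

$$
\hat{\mathcal L}_{\mathcal D}(\boldsymbol g)=\frac1m\sum_{i=1}^mX_i(\boldsymbol g),\qquad
X_i(\boldsymbol g)=\frac1{n_i^+n_i^-}\sum_{j,k}\varphi_{\boldsymbol g}(u_i,v_{ij}^+,v_{ik}^-).\tag{1}
$$

The term $X_i(\boldsymbol g)$ depends on record $i$ alone. We denote the generalization error by

$$
\Delta(\boldsymbol g)=\hat{\mathcal L}_{\mathcal D}(\boldsymbol g)-\mathbb E[\hat{\mathcal L}_{\mathcal D}(\boldsymbol g)].
$$

## 3 Generalization Analysis

This section states the results. All proofs are in Appendix B.

**Assumption 1 (Basic Assumptions).** Every embedding vector lies in $\mathcal H_R=\{\boldsymbol x\in\mathbb R^d:\|\boldsymbol x\|\le r\}$, so the class of all models is $\mathcal M=\mathcal H_R^K$. The $m$ records are independent.

The norm bound is the assumption of [2]. Independence is implicit there: its use of McDiarmid's inequality treats each user, and each item in each record, as a separate independent variable. We need less. Records may have different distributions, users may be fixed or random, and the dependence within a record is arbitrary.

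**Definition 1 (Covering Number).** For $\mathcal G\subseteq\mathcal M$, let $\mathcal N(\sigma;\mathcal G)$ be the least size of a set $\mathcal S\subseteq\mathcal M$ such that every $\boldsymbol g\in\mathcal G$ has some $\boldsymbol h\in\mathcal S$ with $\|\boldsymbol g-\boldsymbol h\|_\infty\le\sigma$.

Put

$$
W=2r^2(4+\eta),\qquad B=16r(4+\eta),\qquad V=\frac1{m^2}\sum_{i=1}^m\Big(\frac1{n_i^+}+\frac1{n_i^-}\Big).
$$

The effective sample size of [2] is

$$
\tilde N=\left(4r^2\sqrt{\frac{(4+\eta)^2}{m}+2V}\right)^{-2}.
$$

Since $0\le2V\le4/m\le(4+\eta)^2/(4m)$, we have

$$
\frac{m}{5W^2}\le\tilde N\le\frac{m}{4W^2}.\tag{2}
$$

Thus the item counts change $\tilde N$ by at most 20%, which is why the proof can ignore individual items.

We assume $3r\tilde N>1$, as is needed for the bound to be positive. For $D>0$ set

$$
\varepsilon_D=\sqrt{\frac{2D\log(3r\tilde N)}{\tilde N}},\qquad
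\pi_D=2\left(\frac{3rB^2}{2D\log(3r\tilde N)}\right)^{D}.
$$

The error bound in [2] is $\varepsilon_d$, and the failure probability given in its appendix is $\pi_d$.

**Theorem 1 (Generalization Upper Bound of DPCML).** *Let Assumption 1 hold.*

*(a) For every $\boldsymbol g\in\mathcal M$, with probability at least $1-2(3r\tilde N)^{-16d}$,*

$$
\left|\hat{\mathcal L}_{\mathcal D}(\boldsymbol g)-\mathbb E[\hat{\mathcal L}_{\mathcal D}(\boldsymbol g)]\right|\le\sqrt{\frac{2d\log(3r\tilde N)}{\tilde N}}.
$$

*(b) If a nonempty class $\mathcal G\subseteq\mathcal M$ satisfies $\mathcal N(\sigma;\mathcal G)\le(3r/\sigma)^{2D}$ for $0<\sigma\le r$, then*

$$
\mathbb P\Big[\sup_{\boldsymbol g\in\mathcal G}|\Delta(\boldsymbol g)|\ge\varepsilon_D\Big]\le\pi_D\,(3r\tilde N)^{-3D}.
$$

**Remark 1.** Part (a) is [2, Thm. 1] as stated, with an explicit confidence level. Part (b) with $D=d$ assumes the covering estimate used in the original proof and gives that proof's final inequality, improved by the factor $(3r\tilde N)^{-3d}$. Taking $\mathcal G=\{\boldsymbol g\}$ shows that the failure probability in (a) is also always below $\pi_d$.

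Step 1 of the original proof applies the estimate $(3r/\sigma)^{2d}$ to all of $\mathcal M$. It multiplies the covering number of one user vector by that of one item vector. But $\mathcal M$ is a ball of radius $r$ in a normed space of dimension $Kd$, so comparing volumes gives $\mathcal N(\sigma;\mathcal M)\ge(r/\sigma)^{Kd}$. The next result shows that no other argument can close this gap.

**Proposition 1 (Failure over All Models).** *Fix any $d,C,r,\lambda,\eta,\delta_1,\delta_2$ as above. For every $m$ there are $\mathcal P$, $\mathcal I$ and a distribution of $\mathcal D$, with all users and items mutually independent, such that*

$$
\sup_{\boldsymbol g\in\mathcal M}|\Delta(\boldsymbol g)|\ge\tfrac32r^2\qquad\text{with probability }1.
$$

*The users can be taken to be either i.i.d. or fixed.*

By (2), both $\varepsilon_d$ and $\pi_d$ tend to $0$ as $m\to\infty$. Hence, in these examples, the inequality $\sup_{\mathcal M}|\Delta|\le\varepsilon_d$ fails with probability $1$ for all large $m$. Counting all the parameters gives valid bounds, which apply in particular to a trained model.

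**Corollary 1 (Bounds over All Models).** *Let Assumption 1 hold.*

*(a) The conclusion of Thm. 1(b) holds for $\mathcal G=\mathcal M$ with $D=Kd/2$.*

*(b) Suppose also that the users are fixed and all sampled items are independent. Then, for $\alpha\in(0,1)$, with probability at least $1-\alpha$,*

$$
\sup_{\boldsymbol g\in\mathcal M}|\Delta(\boldsymbol g)|\le r^2\sqrt{32V\Big(Kd\log\frac{34}{\sqrt V}+\log\frac2\alpha\Big)}.
$$

For example, if $|\mathcal P|=m$, all $n_i^\pm\ge n$, and $\alpha$ is fixed, the bound in (b) is $O\big(r^2\sqrt{(C+|\mathcal I|/m)\,d\log(2mn)/n}\big)$. It is small when each user has enough interactions.

## 4 Conclusion & Future Remarks

The DPCML generalization theorem follows from Hoeffding's inequality applied to users. The number $C$ is absent from it because the range of the loss is bounded independently of $C$. The theorem concerns a model chosen independently of the sample, and Prop. 1 shows that it does not extend unchanged to trained models. It therefore does not by itself justify the comparison of trained DPCML and CML models in [2, Corol. 1]. The optimal dependence on $C$ in Corol. 1(b) is left open.

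## Appendix A: Prior Arts

### A.1 Generalization of Collaborative Metric Learning

The objective, the quantities $\tilde N$, $B$, $\varepsilon_d$ and $\pi_d$, and the Lipschitz constant $B/4$ all come from [2]. That paper has a journal extension [3], which we have not been able to consult, so our comparisons refer to [2]. Single-vector CML is analyzed in [4] through a pairwise Rademacher complexity.

### A.2 Ranking with Dependent Pairs

Treating a group of dependent pairs as one observation is an established idea. It underlies the query-level analysis of learning to rank [5], and Dhanjal et al. [6] attach one Rademacher sign to each user. Sidana et al. [7] instead handle the dependence within a user by fractional covers. What we add is that, by (2) and Lemma 4 below, the user-level view already gives the whole DPCML bound. The item-level estimate in Corol. 1(b) follows the argument of Agarwal et al. [8] for the AUC.

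### A.3 Uniform Bounds for Embedding Tables

The union bound over a cover in Thm. 1(b) is classical [9] and is also used in [2]. Bounds that grow with the number of embedding parameters are known for low-rank matrices [10]. Alon et al. [11] show that learning $n$ points in $\mathbb R^d$ from triplet comparisons, under the zero-one loss, requires $\Omega(\min(nd,n^2))$ samples. Prop. 1 is an elementary instance of the same obstruction for the DPCML loss.

## Appendix B: Generalization Bounds and Their Proofs

### B.1 Preliminary Lemmas

The proof of Thm. 1 uses one outside result.

**Lemma 1 (Hoeffding's Inequality [12]).** *If $X_1,\dots,X_m$ are independent and each lies in an interval of length $W$, then their mean $\bar X$ satisfies $\mathbb P[|\bar X-\mathbb E\bar X|\ge t]\le2e^{-2mt^2/W^2}$ for all $t>0$.*

The next two standard facts are needed only for Corol. 1.

**Lemma 2 (McDiarmid's Inequality [13]).** *Let $F$ be a function of finitely many independent variables that changes by at most $c_l$ when only the $l$-th variable changes. Then $\mathbb P[|F-\mathbb EF|\ge t]\le2\exp(-2t^2/\sum_lc_l^2)$ for all $t>0$.*

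**Lemma 3 (Volume Bound).** *For $0<\sigma\le r$, we have $\mathcal N(\sigma;\mathcal M)\le(3r/\sigma)^{Kd}$.*

*Proof.* Take points of $\mathcal M$ at mutual distances greater than $\sigma$. The balls of radius $\sigma/2$ around them are disjoint and lie in the ball of radius $r+\sigma/2$. By volume, there are at most $(1+2r/\sigma)^{Kd}\le(3r/\sigma)^{Kd}$ points. A maximal such set is a $\sigma$-cover. ∎

### B.2 Key Lemma

**Lemma 4.** *For models in $\mathcal M$:*

*(i) all values $\varphi_{\boldsymbol g}(u,v,w)$ lie in one interval of length $W$;*

*(ii) $|\varphi_{\boldsymbol g}(u,v,w)-\varphi_{\boldsymbol h}(u,v,w)|\le\frac B4\|\boldsymbol g-\boldsymbol h\|_\infty$.*

*Proof.* The loss is a fixed function of the list of squared distances

$$
\|\boldsymbol g_u^c-\boldsymbol g_v\|^2,\qquad\|\boldsymbol g_u^c-\boldsymbol g_w\|^2,\qquad\|\boldsymbol g_u^c-\boldsymbol g_u^{c'}\|^2\quad(c\ne c').
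$$

Suppose that every entry moves by at most $\tau$. Each of the two scores is a minimum of entries, so it moves by at most $\tau$. The diversity is half an average of entries, so it moves by at most $\tau/2$. Since $[\cdot]_+$ and the distance to an interval are 1-Lipschitz, the loss moves by at most $(4+\eta)\tau/2$.

For (i), all entries lie in $[0,4r^2]$, so $\tau=4r^2$ works for any two lists. Hence any two values of the loss differ by at most $W$.

For (ii), corresponding entries are $\|\boldsymbol x\|^2$ and $\|\boldsymbol y\|^2$, where $\|\boldsymbol x\|,\|\boldsymbol y\|\le2r$ and $\|\boldsymbol x-\boldsymbol y\|\le2\|\boldsymbol g-\boldsymbol h\|_\infty$. Their difference is $\langle\boldsymbol x+\boldsymbol y,\boldsymbol x-\boldsymbol y\rangle$, so $\tau=8r\|\boldsymbol g-\boldsymbol h\|_\infty$ works. ∎

### B.3 Proof of the Main Result

#### B.3.1 Proof of Thm. 1

**Part (a).** The variables $X_i(\boldsymbol g)$ in (1) are independent. They are averages of values of $\varphi_{\boldsymbol g}$, so by Lemma 4(i) they lie in an interval of length $W$. Hoeffding's inequality and the bound $m/W^2\ge4\tilde N$ from (2) give

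$$
\mathbb P[|\Delta(\boldsymbol g)|\ge t]\le2e^{-2mt^2/W^2}\le2e^{-8\tilde Nt^2}.\tag{3}
$$

At $t=\varepsilon_d$, the right side equals $2(3r\tilde N)^{-16d}$. ∎

**Part (b).** By Lemma 4(ii), both $\hat{\mathcal L}_{\mathcal D}$ and its expectation are $(B/4)$-Lipschitz in $\boldsymbol g$. Thus $\Delta$ is $(B/2)$-Lipschitz. If $\sup_{\mathcal G}|\Delta|\ge t$, then some point of a smallest $(t/B)$-cover has $|\Delta|\ge t/2$. The union bound gives

$$
\mathbb P\Big[\sup_{\mathcal G}|\Delta|\ge t\Big]\le\mathcal N(t/B;\mathcal G)\,\sup_{\boldsymbol h\in\mathcal M}\mathbb P\big[|\Delta(\boldsymbol h)|\ge t/2\big].\tag{4}
$$

Take $t=\varepsilon_D$. Since $|\Delta|\le W$, we may assume $t\le W$, and then $t/B\le r/8$. By (3) and the covering hypothesis, the right side of (4) is at most

$$
2\Big(\frac{3rB}{\varepsilon_D}\Big)^{2D}e^{-2\tilde N\varepsilon_D^2}
=2\left(\frac{3rB^2\cdot3r\tilde N}{2D\log(3r\tilde N)}\right)^{D}(3r\tilde N)^{-4D}
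=\pi_D\,(3r\tilde N)^{-3D}.\qquad∎
$$

#### B.3.2 Proof of Prop. 1

Fix a unit vector $\boldsymbol e$. For each realized sample we exhibit a model with a large error. In that model the $C$ vectors of each user coincide. The penalty is therefore the same constant for every user and cancels in $\Delta$.

**Case 1: i.i.d. users.** Draw $u_1,\dots,u_m$ independently and uniformly from a pool of $2m$ users. Split $\mathcal I$ into two nonempty sets. In every record, the first set is positive and the second is negative.

Place the positive items and the sampled users at $r\boldsymbol e$. Place the negative items and the remaining users at $-r\boldsymbol e$. A sampled user has hinge loss $[\lambda-4r^2]_+\le\lambda$, and any other user has hinge loss $\lambda+4r^2$. At least half of the pool is unsampled. Hence the population risk exceeds the empirical risk by at least $2r^2$.

When $\delta_1=0$, this model is also an exact minimizer of $\hat{\mathcal L}_{\mathcal D}$: its penalty is zero, and no hinge loss can be below $[\lambda-4r^2]_+$.

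**Case 2: fixed users.** Take $m$ distinct fixed users and $\mathcal I=\{a,b,o\}$. Each record has one positive item, drawn independently and uniformly from $\{a,b\}$, and the negative item $o$.

Place $a$, $b$ and $o$ at $r\boldsymbol e$, $-r\boldsymbol e$ and $\boldsymbol 0$. Place each user at that user's observed positive item. Every observed hinge loss is $[\lambda-r^2]_+\le\lambda$. A fresh record for the same user has this loss with probability $1/2$, and has loss $\lambda+3r^2$ otherwise. Hence the population risk exceeds the empirical risk by at least $3r^2/2$. ∎

#### B.3.3 Proof of Corol. 1

Part (a) follows from Thm. 1(b) and Lemma 3.

For (b), the penalty is deterministic and cancels in $\Delta$. We may therefore take $\eta=0$, so that $W=8r^2$ and $B=64r$.

Scores lie in $[0,4r^2]$. Replacing one positive item of record $i$ thus changes $\hat{\mathcal L}_{\mathcal D}(\boldsymbol h)$ by at most $4r^2/(mn_i^+)$, and replacing one negative item changes it by at most $4r^2/(mn_i^-)$. Over all sampled items, the squares of these numbers sum to $16r^4V$. Lemma 2 gives

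$$
\mathbb P\big[|\Delta(\boldsymbol h)|\ge t/2\big]\le2e^{-t^2/(32r^4V)}.
$$

Let $t$ be the claimed bound. As before, we may assume $t\le W$, so that $t/B\le r$. Since $V\le2$, we have $\log(34/\sqrt V)\ge1$, and hence $t\ge r^2\sqrt{32V}$. Lemma 3 then yields

$$
\mathcal N(t/B;\mathcal M)\le(192r^2/t)^{Kd}\le(34/\sqrt V)^{Kd}.
$$

Substituting both estimates into (4), we obtain

$$
\mathbb P\Big[\sup_{\mathcal M}|\Delta|\ge t\Big]\le2\,(34/\sqrt V)^{Kd}\,e^{-t^2/(32r^4V)}=\alpha.\qquad∎
$$
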